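# A SHORT PROOF OF THE RELAXATION–PENALIZATION THEOREM FOR VECTOR GENERALIZED SYSTEMS, IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Antoni and Giannessi states that, under compactness and growth hypotheses, the solutions of a relaxed and sufficiently penalized vector system solve the original system. Its proof uses an unstated compatibility condition on the constraint sets, and the printed statement is false. We prove the theorem under that condition by a single passage to the limit, with no auxiliary lemma. We also show that, trivial cases apart, no weaker condition on the sets is enough. Under the same condition, the converse theorem of those authors becomes a corollary and extends from the orthant to any convex cone with nonempty interior.

*Key words.* Generalized systems, exact penalization, relaxation, Vector Optimization, Vector Variational Inequalities.

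## 1. Introduction

Discrete and continuous problems can be linked by enlarging the feasible region and charging a penalty on the added points. Giannessi and Niccolucci [5] gave conditions under which this preserves the solutions of a scalar minimum problem; see [6] for later developments. Antoni and Giannessi [1] carried the result over to vector generalized systems, which include Vector Optimization and Vector Variational Inequalities. Their main result [1, Theorem 1] says that, for a large parameter, every solution of the penalized system solves the given one. A second result [1, Theorem 2] gives the converse for the componentwise order.

The proof of the main result in [1] starts from a lemma on cones, obtained by estimating angles. A finite cover then splits the domain into two regions, each with its own test point, its own application of the lemma and its own threshold. The construction is repeated for the converse. We know of no other proof in this generality.

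In Sect. 2 all of this is replaced by one observation: along a sequence of supposed counterexamples, the normalized penalized function has a limit point in the interior of the cone. The converse then follows by applying the theorem to another function. Sect. 3 treats binary variables.

One correction is unavoidable. The proof in [1] uses the projection of a point onto $Z$ as an element of $R\cap Z$, although that projection need not lie in $R$. Example 1 shows that both theorems are false as printed. We state the tacit assumption as $(\mathrm H_0)$ and add nothing to the hypotheses on the functions. By Proposition 1, our proof covers every nontrivial choice of the sets for which the printed main theorem is true.

The ideas we use have precedents in the theory of exact penalties. Comparison with a nearest feasible point underlies Clarke's principle [2, Proposition 2.4.3]. Ye [7] extended that principle to vector objectives by penalizing along a fixed vector of the cone, and a similar device appears in our proof of Theorem 2. Passing from local to global exactness through a cluster point is classical, and is developed systematically by Dolgopolik [3, 4]. The ratio we estimate is the analogue of the one in [3, Theorems 2.3 and 2.4]. Those results concern the minimization of an objective function, whereas here the data are functions of two variables and the direction of the penalty may vary. None of them is invoked below.

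Throughout, $\|\cdot\|$ is the Euclidean norm, $\operatorname{int}A$ is the interior of $A$, and $d(x,A)$ is the distance from $x$ to $A$. The set of points of $Z$ nearest to $x$ is $\operatorname{proj}_Z(x)$. A cone is a set invariant under multiplication by positive reals; it need not be closed or contain the origin.

## 2. Generalized systems

The following data are fixed: a convex cone $C\subsetneq\mathbf R^\ell$, a closed set $R\subseteq\mathbf R^n$, and nonempty compact sets $Z\subseteq X\subset\mathbf R^n$. Let $F,\Phi:X\times X\to\mathbf R^\ell$. A solution of problem $\mathcal P$ is a point $y\in R\cap Z$ for which no $x$ satisfies

$$F(x;y)\in C,\qquad x\in R\cap Z. \tag{2.1}$$

For real $\mu$, a solution of problem $\mathcal P(\mu)$ is a point $y\in R\cap X$ for which no $x$ satisfies

$$F(x;y)+\mu\Phi(x;y)\in C,\qquad x\in R\cap X. \tag{2.2}$$

Hypotheses $(\mathrm H_1)$ and $(\mathrm H_2)$ below are those of [1, Theorem 1].

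**Theorem 1.** *Assume the following.*

$(\mathrm H_0)$ *$R\cap Z\neq\emptyset$, and there is $r>0$ such that $d(x,R\cap Z)=d(x,Z)$ for every $x\in R\cap X$ with $d(x,R\cap Z)<r$.*

$(\mathrm H_1)$ *$F$ is bounded and, for some $L,\alpha>0$ and some open set $\Omega\supseteq Z$,*

$$\|F(p;x)\|\le L\|x-p\|^\alpha,\qquad \forall x\in\Omega\cap X,\ \ \forall p\in\operatorname{proj}_Z(x).$$

$(\mathrm H_2)$ *The function $\Phi$ has these properties:*

- (i) *it is continuous;*
- (ii) *it vanishes on $Z\times Z$;*
- (iii) *it maps $Z\times(X\setminus Z)$ into $C^+\setminus\{0\}$, where $C^+$ is a closed cone with $\emptyset\ne C^+\setminus\{0\}\subseteq\operatorname{int}C$;*
- (iv) *each $z\in Z$ has a neighbourhood $S(z)$ and a constant $\varepsilon(z)>0$ with*

$$\|\Phi(p;x)\|\ge\varepsilon(z)\|x-p\|^\alpha,\qquad \forall x\in S(z)\cap(X\setminus Z),\ \ \forall p\in\operatorname{proj}_Z(x).$$

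*Then there is $\mu_1\in\mathbf R$ such that, for all $\mu>\mu_1$,*

$$\forall y\in(R\cap X)\setminus Z\quad\exists z\in R\cap Z:\qquad F(z;y)+\mu\Phi(z;y)\in C, \tag{2.3}$$

*and every solution of $\mathcal P(\mu)$ solves $\mathcal P$.*

*Proof.* If (2.3) holds, a solution of $\mathcal P(\mu)$ lies in $Z$, and so solves $\mathcal P$ by (ii). Suppose, then, that (2.3) fails for a sequence $\mu_k\to+\infty$, at points $y_k\in(R\cap X)\setminus Z$. Let $z_k$ be a point of $R\cap Z$ nearest to $y_k$, and put $F_k:=F(z_k;y_k)$ and $\Phi_k:=\Phi(z_k;y_k)$. By (iii) and compactness, we may pass to a subsequence along which

$$y_k\to y\in R\cap X,\qquad z_k\to z\in Z,\qquad \frac{\Phi_k}{\|\Phi_k\|}\to u\in C^+\setminus\{0\}.$$

The ratios $\|F_k\|/\|\Phi_k\|$ are bounded. If $y\notin Z$, this is because $F$ is bounded and $\Phi_k\to\Phi(z;y)\ne0$. If $y\in Z$, then for large $k$ we have $y_k\in\Omega\cap S(y)$ and, by $(\mathrm H_0)$, $z_k\in\operatorname{proj}_Z(y_k)$; the ratio is then at most $L/\varepsilon(y)$ by $(\mathrm H_1)$ and (iv). Therefore

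$$\frac{F_k+\mu_k\Phi_k}{\mu_k\|\Phi_k\|}\longrightarrow u\in\operatorname{int}C.$$

Since $C$ is a cone, $F_k+\mu_k\Phi_k\in C$ for large $k$, contrary to the choice of $y_k$. $\square$

**Remark 1.** Both parts of $(\mathrm H_0)$ are used in [1]. The proof there fixes a point $\hat z\in R\cap Z$. Also, just after its formula (2.6), it takes a projection $p(x)$ as the unknown in (2.2) for every $x\in(R\cap X)\setminus Z$ near $R\cap Z$. This requires $p(x)\in R$, and hence $d(x,R\cap Z)=d(x,Z)$.

Condition $(\mathrm H_0)$ holds if $Z\subseteq R$. It also holds if $Z$ is finite and meets $R$, since a point close enough to $z\in Z$ then has $z$ as its projection.

**Remark 2.** One could instead repair the statement in [1] by assuming $R\cap Z\ne\emptyset$ and projecting onto $R\cap Z$ in the hypotheses. Theorem 1 contains this version too. Replacing $(R,Z,X)$ by $(\mathbf R^n,R\cap Z,R\cap X)$ changes neither problem and makes $(\mathrm H_0)$ automatic.

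Some repair is needed even for linear functions, convex sets and a nonempty feasible region.

**Example 1.** Take $n=2$, $\ell=1$, $C=\,]0,+\infty[$, and

$$X=[0,1]^2,\qquad Z=[0,1]\times\{0\},\qquad R=\{x:x_2\ge x_1^2\},$$

$$F(x;y)=x_1-y_1,\qquad \Phi(x;y)=y_2-x_2.$$

The projection of $x\in X$ onto $Z$ is $p=(x_1,0)$, so $F(p;x)=0$ and $\Phi(p;x)=\|x-p\|$. Thus $(\mathrm H_1)$ and $(\mathrm H_2)$ hold with $\alpha=1$ and $C^+=\mathbf R_+$. Since $R\cap Z=\{0\}$, the origin is the only solution of $\mathcal P$.

The solutions of $\mathcal P(\mu)$ are the minimum points of $\mu x_2-x_1$ on $R\cap X$. For $\mu\ge1/2$ we have on this set

$$\mu x_2-x_1\ \ge\ \mu x_1^2-x_1\ \ge\ -\frac1{4\mu},$$

with equality throughout exactly at $\big(\frac1{2\mu},\frac1{4\mu^2}\big)\notin Z$. So each problem has a unique solution, and the two solutions differ for every $\mu\ge1/2$.

We now show that $(\mathrm H_0)$ is the weakest condition on the sets that makes the theorem true. Two vacuous cases are set aside: if $R\cap X=\emptyset$, neither problem has a solution, and if $\operatorname{int}C=\emptyset$, no $\Phi$ satisfies $(\mathrm H_2)$.

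**Proposition 1.** *Let $R\cap X$ and $\operatorname{int}C$ be nonempty, and suppose that $(\mathrm H_0)$ fails. Then there are $F$ and $\Phi$ satisfying $(\mathrm H_1)$ and $(\mathrm H_2)$ such that, for every $\mu>0$, problem $\mathcal P(\mu)$ has a solution outside $Z$.*

*Proof.* Fix $c\in\operatorname{int}C$. Then $-c\notin C$, for otherwise convexity would give $0\in\operatorname{int}C$ and so $C=\mathbf R^\ell$. In particular $c\neq0$. Define

$$F(x;y):=\begin{cases}0,& x\in\operatorname{proj}_Z(y),\\ -c,&\text{otherwise},\end{cases}\qquad \Phi(x;y):=\big(d(y,Z)-d(x,Z)\big)c.$$

Hypotheses $(\mathrm H_1)$ and $(\mathrm H_2)$ hold with $L=\alpha=1$, $C^+=\mathbf R_+c$ and $\varepsilon(z)=\|c\|$.

Given $\mu>0$, there is $y\in R\cap X$ such that

$$R\cap\operatorname{proj}_Z(y)=\emptyset\qquad\text{and}\qquad \mu\big(d(y,Z)-d(x,Z)\big)<1,\quad\forall x\in R\cap X. \tag{2.4}$$

Indeed, if $R\cap Z=\emptyset$, let $y$ minimize $d(\cdot,Z)$ on $R\cap X$. Otherwise, the failure of $(\mathrm H_0)$ at $r=1/\mu$ provides $y\in R\cap X$ with $d(y,Z)<d(y,R\cap Z)<1/\mu$.

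By (2.4), $y\notin Z$, and $F(x;y)+\mu\Phi(x;y)$ is a negative multiple of $c$ for every $x\in R\cap X$. Hence $y$ solves $\mathcal P(\mu)$. $\square$

We turn to the converse. Hypotheses $(\mathrm H_3)$ and $(\mathrm H_4)$ are those of [1, Theorem 2], but $C$ need not be an orthant. The data of Example 1 satisfy both, so $(\mathrm H_0)$ cannot be omitted here either.

**Theorem 2.** *Assume $(\mathrm H_0)$ and the following.*

$(\mathrm H_3)$ *$F$ is bounded and, for some $L,\alpha>0$ and some open set $\Omega\supseteq Z$,*

$$\|F(x;y)-F(p;y)\|\le L\|x-p\|^\alpha,\qquad\forall x,y\in\Omega\cap X,\ \ \forall p\in\operatorname{proj}_Z(x).$$

$(\mathrm H_4)$ *The function $\tilde\Phi(z;x):=-\Phi(x;z)$ satisfies $(\mathrm H_2)$ with this $\alpha$, and $\Phi(x;\cdot)$ is constant on $Z$ for each $x\in X$.*

*Then there is $\mu_2\in\mathbf R$ such that, for all $\mu>\mu_2$, every solution of $\mathcal P$ solves $\mathcal P(\mu)$.*

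*Proof.* By scaling an interior point of $C$, choose $c$ such that the closed unit ball centred at $c$ lies in $C$. For $z,x\in X$ put

$$g(z;x):=\sup_{y\in Z}\|F(z;y)-F(x;y)\|.$$

By $(\mathrm H_3)$, the function $\tilde F:=-g\,c$ satisfies $(\mathrm H_1)$. Let $\mu_2$ be the threshold that Theorem 1 gives for $\tilde F$ and $\tilde\Phi$.

Let $\mu>\mu_2$, and suppose that $y\in R\cap Z$ does not solve $\mathcal P(\mu)$, so that some $x$ satisfies (2.2). If $x\in Z$, then $x$ satisfies (2.1). If $x\notin Z$, then (2.3) gives $z\in R\cap Z$ with $-g(z;x)c-\mu\Phi(x;z)\in C$. Since $\Phi(x;z)=\Phi(x;y)$,

$$F(z;y)=\big[F(x;y)+\mu\Phi(x;y)\big]+\big[-g(z;x)c-\mu\Phi(x;z)\big]+\big[g(z;x)c+F(z;y)-F(x;y)\big].$$

The first two brackets lie in $C$, and the third lies in $C\cup\{0\}$ by the choice of $c$ and $g$. As $C$ is a convex cone, $F(z;y)\in C$. In either case $y$ does not solve $\mathcal P$. $\square$

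## 3. The case of a discrete domain

For binary variables, $(\mathrm H_0)$ reduces to feasibility. Suppose that $\operatorname{int}C\neq\emptyset$, fix $c\in\operatorname{int}C$, and set

$$Z=\{0,1\}^n,\quad X=[0,1]^n,\quad \varphi(x)=\sum_{i=1}^n x_i(1-x_i),\quad \Phi(x;y)=\big(\varphi(y)-\varphi(x)\big)c. \tag{3.1}$$

The choice $C=\mathbf R^\ell_+\setminus\{0\}$, $c=(1,\dots,1)$ in the next statement gives [1, Theorem 3] for feasible problems.

**Theorem 3.** *In the setting* (3.1), *let $R\cap Z\ne\emptyset$. Suppose that $F$ satisfies $(\mathrm H_3)$ with $\alpha=1$, and that $F(x;x)=0$ for all $x\in\Omega\cap X$. Then the solution sets of $\mathcal P$ and $\mathcal P(\mu)$ coincide for all sufficiently large $\mu$.*

*Proof.* Condition $(\mathrm H_0)$ holds by Remark 1, and $(\mathrm H_1)$ follows by taking $y=x$ in $(\mathrm H_3)$. The function $\varphi$ is continuous and vanishes on $Z$. For $x\in X$ and $p\in\operatorname{proj}_Z(x)$,

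$$\varphi(x)\ge\frac12\sum_{i=1}^n\min\{x_i,1-x_i\}=\frac12\sum_{i=1}^n|x_i-p_i|\ge\frac12\|x-p\|.$$

So $(\mathrm H_2)$ holds with $C^+=\mathbf R_+c$ and $\varepsilon(z)=\|c\|/2$. Since $\tilde\Phi=\Phi$ and $\Phi(x;\cdot)=-\varphi(x)c$ on $Z$, so does $(\mathrm H_4)$. Now apply Theorems 1 and 2. $\square$

## 4. Further developments

An extension of the two theorems to metric spaces is proposed in [1, Sect. 5]. The proofs of Theorems 1 and 2 use only the distance on $X$ and its compactness. Both theorems therefore hold, under the same hypotheses including $(\mathrm H_0)$, when $X$ is a compact metric space, $R$ and $Z$ are closed subsets of $X$, and $\|x-p\|$ is replaced by the metric. Noncompact domains and infinite-dimensional image spaces are not covered, since the subsequence in the proof of Theorem 1 may then fail to exist.
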